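# Tackling Task Ordering in Continual Linear Regression: Sharp Rates for Loss-Based Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual learner that may choose its next task has an obvious option: train on the task it currently fits worst. For jointly realizable linear regression, Tsipory et al. asked whether such greedy orderings outperform random ones, and proved an $O(k^{-1/3})$ loss bound after $k$ maximum-distance steps with repetition. We settle the worst-case question for these orderings, which resemble loss-based aggregation in federated learning. Suppose that the nonzero singular values of each task lie in $[1/\kappa,1]$, and that the selected task always carries at least a fraction $\rho$ of the largest loss. We prove that the worst-case loss and forgetting have exact order $k^{-\theta}$, where $\theta=\sqrt\rho\,\kappa/(1+\kappa^2)$. The rate is therefore $\Theta(k^{-1/2})$ for the maximum-distance ordering and $\Theta(k^{-\kappa/(1+\kappa^2)})$ for the maximum-residual ordering. Both are polynomially slower than random sampling. We also show that every task collection admits one fixed softmax distribution under which every task has expected loss $O(1/k)$ at every step.

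## 1 Introduction

Many models are trained on one dataset after another, without simultaneous access to all of them. Fitting a new task can then undo what was learned on earlier ones, a phenomenon known as *forgetting*. When the order of the tasks can be chosen, it offers a way to reduce forgetting without changing the training procedure.

The standard model for studying this possibility is continual linear regression [Evron et al., 2022], described in Algorithm 1. There are $N$ tasks $(X_i,y_i)$, with losses $F_i(w)=\|X_iw-y_i\|^2$. At each step, the learner selects a task and runs gradient descent on it until convergence. This projects the model onto the solution set of the task, so the protocol is also the block Kaczmarz method. Tasks may be selected more than once. Table 1 collects our notation.

> **Algorithm 1** Continual Linear Regression Protocol
>
> **Input:** tasks $(X_i,y_i)$, initial model $w_0$, number of steps $k$
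>
> 1. **for** $t=0,\dots,k-1$ **do**
> 2. $\quad i_t\leftarrow$ Select-Task$(w_t)$
> 3. $\quad w_{t+1}\leftarrow w_t-X_{i_t}^{+}(X_{i_t}w_t-y_{i_t})$
> 4. **return** $w_k$

*Table 1: Notation.*

| Notation | Meaning |
|---|---|
| $F$, $F_{\max}$ | average and maximum of the $N$ task losses |
| $\frac1k\sum_{t<k}F_{i_t}(w_k)$ | forgetting after $k$ steps |
| $w^\star$, $R$ | joint solution closest to $w_0$, and $\lVert w_0-w^\star\rVert$ |
| $P_i=X_i^+X_i$ | projection onto the row space of $X_i$ |
| $e_t=w_t-w^\star$ | error at step $t$ |
| $s_t=e_t-e_{t+1}$, $d_t=\lVert s_t\rVert$ | displacement at step $t$, and its length |

The best understood form of Select-Task is uniform sampling. Evron et al. [2025] bounded its expected average loss by $O(k^{-1/4})$, independently of the dimension and of $N$. Attia et al. [2025] improved the exponent to $1/2$, and Dereziński and Dong [2026a] to slightly more than $3/4$. Finally, Dereziński and Dong [2026b] obtained the bound $3R^2/(k+1)$, whose order is optimal; see also Schliserman and Koren [2026].

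Greedy selection goes back to Agmon [1954] and Motzkin and Schoenberg [1954]. The *maximum-distance* (MD) ordering maximizes $\|P_ie_t\|$, and the *maximum-residual* (MR) ordering maximizes $F_i(w_t)$. Their classical linear rates [Nutini et al., 2016; Sun and Qin, 2024] depend on the conditioning of the whole collection. These rates can be arbitrarily slow even when every single task is perfectly conditioned. Tsipory et al. [2025] proved the dimension-free bound $O(k^{-1/3})$ for MD with repetition, and showed that greedy orderings can fail when repetition is forbidden. This leaves the exponent of MD anywhere between $1/3$ and $1$. For MR on general tasks, we know of no dimension-free last-iterate rate.

### 1.1 The Challenges from Loss-Based Selection

It is easy to show that *some* greedy iterate has loss $O(1/k)$. However, the loss is not monotone, and a continual learner only holds its last model. The difficulty is to determine how far the loss can climb after it has become small.

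Our starting point comes from federated learning. Building on Cho et al. [2020], Ben Mansour, Carenini and Duplessis [2023] weight clients by their excess losses, and they analyze every such rule through one ratio, the *weighting skew*. Their FedMax rule maximizes this ratio, and their FedSoftMax rule smooths the maximum. If clients are read as tasks, the heterogeneity vanishes and local training is run to convergence, then FedMax is the MR ordering, up to ties. Their analysis assumes strong convexity and decaying learning rates, so it does not cover Algorithm 1. Their two ideas nevertheless have counterparts here. In Section 2, a greediness parameter, which can be read as a normalized skew, and the conditioning of individual tasks determine the exact exponent of greedy selection. In Section 3, a fixed point of softmax weighting gives the optimal rate on all tasks at once.

The closest technical work is that of Zamani and Glineur. Our upper bound uses their idea of a moving reference point [Zamani and Glineur, 2025]. Moreover, MD is the Polyak subgradient method, with unit subgradients, applied to the largest distance to a solution set. For that method, their preprint [Zamani and Glineur, 2024] states a last-iterate rate $k^{-1/4}$, with a matching convex example. After squaring, this anticipates the exponent $1/2$ of the special case $\kappa=\rho=1$. We use no result from either paper. Our contributions are the exponent for all $\kappa$ and $\rho$, matching regression instances for both the average loss and the forgetting, and the simultaneous guarantee of Section 3.

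## 2 Tackling Task Ordering: The Greedy Side

We analyze exact and approximate greedy orderings together.

### 2.1 Framework of Analysis & Preliminaries

We work in a Euclidean space of arbitrary finite dimension, under the following assumptions.

**Assumption 1** (*joint realizability*) The systems $X_iw=y_i$ have a common solution. To exclude trivial cases, $R>0$ and each $X_i\ne0$.

**Assumption 2** (*normalization*) $\|X_i\|\le1$ for every $i$.

**Assumption 3** (*conditioning of each task*) For every $i$, the nonzero singular values of $X_i$ are at least $\sigma>0$, and the ratio of any two of them is at most $\kappa$.

Assumption 3 places no restriction on the angles between different tasks. Under Assumption 1, the update is $e_{t+1}=(I-P_{i_t})e_t$. We introduce the seminorm
$$f(z):=\max_i\|X_iz\|\le\|z\|,\qquad f_t:=f(e_t)=\sqrt{F_{\max}(w_t)}.$$
The next two lemmas hold for every ordering.

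**Lemma 1.** *Under Assumptions 1–2,*
$$\sum_{t<k}F_{i_t}(w_t)+F_{\max}(w_k)\le R^2 .$$

**Lemma 2.** *Under Assumptions 1–3, if $X_{i_t}e_t\neq0$, then for every vector $z$,*
$$\|e_{t+1}-z\|^2\le\|e_t-z\|^2+d_t^2\left(\frac{(\kappa+\kappa^{-1})f(z)}{\|X_{i_t}e_t\|}-1\right).$$

In our setting, the weighting skew of Ben Mansour et al. [2023] for a weight vector $\alpha$ is $\sum_i\alpha_iF_i(w)/F(w)$. Evaluated with all the weight on the selected task, and divided by its largest possible value, it coincides with our greediness parameter, the *relative skew*
$$\rho_t:=\frac{F_{i_t}(w_t)}{F_{\max}(w_t)},$$
with $0/0:=1$. For $\rho\in(0,1]$, an ordering is *$\rho$-greedy* if $\rho_t\ge\rho$ for all $t<k$. The MR orderings are exactly the $1$-greedy ones.

### 2.2 Main Theorem and Consequences

The lemmas and the upper bound are proved in Appendix A. The lower bound and the corollaries are proved in Appendix B.

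**Theorem 3.** *Let $\kappa\ge1$, $\rho\in(0,1]$, and*
$$\theta:=\frac{\sqrt\rho\,\kappa}{1+\kappa^2}\in\left(0,\tfrac12\right].$$

*(a) Under Assumptions 1–3, every $\rho$-greedy ordering satisfies*
$$F_{\max}(w_k)\le\frac{3R^2}{\big(\rho\,\sigma^2(k+1)\big)^{\theta}}.$$

*(b) For every $k\ge2$, there are $k$ jointly realizable tasks of rank at most three, with all nonzero singular values in $\{1/\kappa,1\}$, and a $\rho$-greedy ordering that visits each task once, such that*
$$F(w_k)=\frac1k\sum_{t<k}F_{i_t}(w_k)\ \ge\ \frac{\theta^4}{70}\cdot\frac{R^2}{k^{\theta}}.$$
*When $\rho=1$, the selected task is the unique maximizer of the loss at every step.*

**Corollary 4.** *Let $W_k$ be the supremum of $F(w_k)/R^2$ over all jointly realizable collections with nonzero singular values in $[1/\kappa,1]$, and all $\rho$-greedy orderings. For $k\ge2$,*
$$\frac{\theta^4}{70}\,k^{-\theta}\le W_k\le 7\,k^{-\theta}.$$
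*The same bounds hold with the forgetting or $F_{\max}$ in place of $F$.*

**Remark 5.** In part (b), repetition is allowed: the skew is measured against all tasks, including those already visited. The obstruction thus differs from the single-pass failure of Tsipory et al. [2025]. For $\rho=1$, no tie-breaking rule avoids it.

#### Maximum-Distance Framework

Replacing each $X_i$ by $P_i$ preserves the updates and turns MD into MR with $\kappa=\sigma=1$. No conditioning assumption is then needed.

**Corollary 6.** *Under Assumptions 1–2, MD satisfies $F_{\max}(w_k)\le3R^2/\sqrt{k+1}$. For every $k\ge2$, there is a collection on which both its average loss and its forgetting are at least $R^2/(1120\sqrt k)$. For the average loss, the tasks can be taken to be single equations with unit rows.*

Uniform sampling has expected average loss at most $3R^2/(k+1)$ on every collection. In the worst case, MD is therefore worse than the random ordering by a factor of order $\sqrt k$.

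#### Maximum-Residual Framework

For MR, the exact exponent is $\kappa/(1+\kappa^2)$. It equals $2/5$ for $\kappa=2$ and $3/10$ for $\kappa=3$. The two greedy rules perform similarly in the experiments of Tsipory et al. [2025], but their worst cases are polynomially separated for every $\kappa>1$.

**Remark 7.** Taking $\rho=1$ and $\kappa=\log k$ in Theorem 3(b) gives a loss of order at least $R^2/\log^4k$. Hence MR has no polynomial rate under Assumptions 1–2 alone.

### 2.3 Derived Selection Strategies

Theorem 3(a) holds along every trajectory, so it also covers randomized rules.

The first family consists of *threshold rules*, which select any task whose loss is at least $\rho F_{\max}$. For example, the greedy randomized Kaczmarz method of Bai and Wu [2018], applied to unit rows, is $\frac12$-greedy. Its largest squared residual is therefore $O(R^2k^{-1/(2\sqrt2)})$ on every run.

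The second family consists of *power rules*, which select task $i$ with probability proportional to $F_i(w_t)^q$ for some $q>0$ [Steinerberger, 2021]. A step has $\rho_t<\rho$ with probability at most $N\rho^q$. By a union bound, Theorem 3(a) applies with $\rho=(\delta/(Nk))^{1/q}$, with probability at least $1-\delta$.

For these particular randomized rules we claim only the upper bounds.

## 3 Tackling Task Ordering: The Random Side

Greedy selection retains one advantage over uniform sampling: it controls every task. Consider $N$ equations with orthonormal rows, only the first of which is violated. Uniform sampling leaves it with expected loss $(1-1/N)^kR^2$, so no worst-task rate holds uniformly in $N$. We show that a suitable fixed distribution removes this defect. Only Assumptions 1–2 are used, and the proofs are in Appendix C.

### 3.1 Sampling Framework

Let $N\ge2$, and draw the tasks independently from a probability vector $\alpha$ with positive entries. The key step is to bound the entire trajectory by a single matrix.

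**Lemma 8.** *There is a positive semidefinite matrix $S(\alpha)$, depending continuously on $\alpha$, such that*
$$(k+1)\,\mathbb E[e_ke_k^\top]\preceq S(\alpha)\quad\text{for all }k\ge0,\qquad\sum_j\alpha_j\operatorname{tr}\big(P_jS(\alpha)\big)\le\frac{140}{27}R^2 .$$

In particular,
$$\sum_j\alpha_j\,\sup_{k\ge0}\,(k+1)\,\mathbb E F_j(w_k)\le\frac{140}{27}R^2 .$$
Dereziński and Dong [2026b] bound this expression, by $3R^2$, with the supremum outside the sum. Having it inside allows one distribution to serve all tasks at all times.

### 3.2 Analysis of Softmax Sampling

Give task $j$ the score $h_j(\alpha):=\operatorname{tr}(P_jS(\alpha))/R^2$. We apply the FedSoftMax weighting to these scores in place of the current losses.

**Theorem 9.** *Let $T=1/(2\log N)$. There is a probability vector $\alpha$ satisfying*
$$\alpha_j=\frac{\exp(h_j(\alpha)/T)}{\sum_i\exp(h_i(\alpha)/T)}\qquad\text{for all }j.\tag{1}$$
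*Independent sampling from any such $\alpha$ gives*
$$\mathbb E F_j(w_k)\le\frac{6R^2}{k+1}\qquad\text{for every task }j\text{ and every }k\ge0.$$

**Remark 10.** The order is optimal among all orderings. Take $2k$ equations with orthonormal rows and initial losses $R^2/(2k)$. After $k$ steps, at least half of them are untouched, so $F(w_k)\ge R^2/(4k)$.

**Remark 11.** The distribution depends on the tasks and on $w_0$, but not on $k$. Its existence follows from a fixed-point theorem, and we do not give an efficient way to compute it. The bound concerns the expected loss of each task, rather than the expectation of $F_{\max}$. If one may idle by repeating the current task, Lemma 1 already gives an expected $O(1/k)$ rate by running MR at a random speed, which is the usual random-iterate device. Theorem 9 shows that a stationary, non-adaptive rule suffices.

### 3.3 Discussion & Final Remarks

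Table 2 compares our results with earlier ones. Selecting by the current loss cannot guarantee an exponent above $1/2$, even at maximal skew. Loss-based weights that are fixed in advance, on the basis of the whole trajectory, attain the exponent $1$.

*Table 2: Worst-case last-iterate rates, for $R=1$ and fixed $\kappa,\rho$.*

| Ordering | Quantity | Earlier bound in continual regression | This paper |
|---|---|---|---|
| MD | loss, forgetting | $O(k^{-1/3})$ for the loss | $\Theta(k^{-1/2})$ |
| MR | loss, forgetting | none known to us | $\Theta(k^{-\kappa/(1+\kappa^2)})$ |
| worst $\rho$-greedy | loss, forgetting | none known to us | $\Theta(k^{-\sqrt\rho\,\kappa/(1+\kappa^2)})$ |
| best i.i.d. | $\max_j\mathbb EF_j$, for all $k$ | $O(N/k)$, by uniform sampling | $\Theta(1/k)$ |

#### Further directions of research

**Proposed Research Question 1.** Our hard instances have $k$ tasks, and their dimension grows linearly with $k$. What is the exact greedy rate when the number of tasks or the dimension is much smaller than $k$?

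**Proposed Research Question 2.** Can a distribution with the guarantee of Theorem 9 be computed efficiently, or learned from the losses observed during training?

**Proposed Research Question 3.** Does every collection admit a deterministic ordering with $F_{\max}(w_k)=O(R^2/k)$ simultaneously for all $k$, with an absolute constant?

## Appendix A. Proof of the Lemmas & of the Upper Bound

Throughout the appendices, $K:=(\kappa+\kappa^{-1})/2$, so that $\theta=\sqrt\rho/(2K)$.

**Proof (Lemma 1).** The vector $s_t=P_{i_t}e_t$ is orthogonal to $e_{t+1}$. Hence $\sum_{t<k}d_t^2+\|e_k\|^2=R^2$. It remains to note that $\|X_{i_t}e_t\|=\|X_{i_t}s_t\|\le d_t$ and $f_k\le\|e_k\|$. ∎

**Proof (Lemma 2).** Write $X=X_{i_t}$ and $s=s_t$. The Kantorovich inequality states that a positive definite $H$ with spectrum in $[m,M]$ satisfies
$$\langle s,Hs\rangle\langle s,H^{-1}s\rangle\le\frac{(m+M)^2}{4mM}\|s\|^4 .$$
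Applied to $X^\top X$ on the row space of $X$, it gives $\|Xs\|\,\|(X^+)^\top s\|\le Kd_t^2$. Since $s$ lies in that row space and $Xs=Xe_t$,
$$\langle s,z\rangle=\langle (X^+)^\top s,Xz\rangle\le\frac{Kd_t^2\,f(z)}{\|Xe_t\|}.$$
Substitute this into $\|e_{t+1}-z\|^2=\|e_t-z\|^2-d_t^2+2\langle s,z\rangle$. ∎

**Proof (Theorem 3(a)).** Rescale so that $R=1$. If some $f_t$ with $t\le k$ vanishes, the model stops moving and $f_k=0$. We therefore assume that they are all positive. For a $\rho$-greedy ordering, Lemma 2 becomes
$$\|e_{t+1}-z\|^2\le\|e_t-z\|^2+d_t^2\left(\frac{f(z)}{\theta f_t}-1\right).\tag{2}$$
Assumption 3 also gives $d_t\le f_t/\sigma$. Put
$$\varepsilon:=\big(\rho\sigma^2(k+1)\big)^{-1/2},\qquad \ell:=\sigma\varepsilon^\theta,\qquad a:=\frac{\theta}{1-\theta}.$$
We must show that $f_k^2\le3\varepsilon^{2\theta}$. As $\sigma\le1$, we may assume $f_k>\ell$. For $0\le t\le k$, define
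$$\ell_t:=\min\{\ell,f_t,f_{t+1},\dots,f_k\},\qquad D_t:=\operatorname{dist}\big(e_t,\{z:f(z)\le\theta\ell_t\}\big).$$
The levels $\ell_t$ are nondecreasing, and $\ell_k=\ell$. Lemma 1 gives $\rho\sum_{t\le k}f_t^2\le1$, so $\ell_0\le\sigma\varepsilon$. Since $f(0)=0$, we have $D_0\le1$.

We claim that
$$D_{t+1}^2\le\Big(\frac{\ell_t}{\ell_{t+1}}\Big)^{2a}D_t^2+\frac{\ell_{t+1}^2-\ell_t^2}{2\sigma^2}.\tag{3}$$
Let $z$ attain $D_t$. If $\ell_{t+1}=\ell_t$, then (3) follows from (2), because $f(z)\le\theta\ell_t\le\theta f_t$.

Otherwise $q:=\ell_{t+1}/\ell_t>1$. Since $\ell_t=\min\{f_t,\ell_{t+1}\}$, we then have $\ell_t=f_t$. Move the reference point towards $e_t$ by setting
$$\omega:=\max\Big\{0,\frac{1-\theta q}{1-\theta}\Big\}\in[0,1),\qquad z':=\omega z+(1-\omega)e_t .$$
Convexity of $f$ gives
$$f(z')\le\big(1-\omega(1-\theta)\big)f_t\le\theta qf_t=\theta\ell_{t+1}.$$
Convexity of $q\mapsto q^{-a}$ gives $\omega=\max\{0,1-a(q-1)\}\le q^{-a}$. Applying (2) to $z'$, we obtain
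$$D_{t+1}^2\le\omega^2D_t^2+d_t^2(q-1)\le q^{-2a}D_t^2+\frac{\ell_t(\ell_{t+1}-\ell_t)}{\sigma^2}.$$
This implies (3).

Iterating (3), and using $a(1-\theta)=\theta$,
$$D_k^2\le\Big(\frac{\ell_0}{\ell}\Big)^{2a}+\frac{\ell^2}{2\sigma^2}\le\frac32\varepsilon^{2\theta}.$$
Since $f$ is $1$-Lipschitz,
$$f_k\le\theta\ell+D_k\le\Big(\tfrac12+\sqrt{3/2}\Big)\varepsilon^\theta<\sqrt3\,\varepsilon^\theta.\qquad∎$$

## Appendix B. Proof of the Lower Bound & of the Corollaries

**Proof (Theorem 3(b)).** We first construct a trajectory whose steps grow polynomially, and then tasks that make the learner follow it. Set
$$\lambda:=\frac1{2\theta}=\frac K{\sqrt\rho}\ge1,\qquad\gamma:=\sqrt{4\lambda-2},\qquad\nu:=\frac{\gamma^2}{8\lambda}=\frac{1-\theta}2,$$
$$L:=\lceil6\lambda^3\rceil,\qquad n:=k+L+1,\qquad m_i:=n+2L-i\quad(0\le i\le n).$$
Note that $\gamma^2\ge2\lambda\ge2$ and $m_i\ge2L\ge12$. The ambient space has an orthonormal basis
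$$\xi_{-1},\dots,\xi_{n-1},\quad\zeta_0,\dots,\zeta_k,\quad\chi_0,\dots,\chi_{k-1}.$$

**Step 1: an auxiliary path.** Start from
$$\beta_0:=1,\qquad v_0:=\frac{\gamma}{2\sqrt{m_0}}\,\xi_{-1},\qquad u_0:=\frac{4\lambda\sqrt{m_0}}{\gamma}\,\xi_{-1}.$$
For $0\le i<n$, define
$$c_i:=\frac{\gamma}{\sqrt{m_i(m_i-1)}},\qquad \eta_i:=\frac{\nu(m_i-3)}{m_i(m_i-1)},\qquad\Delta_i:=\beta_i\big(v_i+(m_i-2)c_i\xi_i\big),$$
$$u_{i+1}:=u_i-\Delta_i,\qquad v_{i+1}:=v_i-\tfrac12c_i\xi_i,\qquad\beta_{i+1}:=(1+\eta_i)\beta_i .$$
Both $u_i$ and $v_i$ lie in the span of $\xi_{-1},\dots,\xi_{i-1}$. Since $0\le\eta_i\le1/(2m_i)\le1/(4L)$,
$$\beta_j\le\beta_i\le e^{1/4}\beta_j\le\tfrac43\beta_j\qquad(j\le i\le j+L).\tag{4}$$

By induction, $\|v_i\|^2=\gamma^2/(4m_i)$ and $\langle v_i,u_i\rangle=2\lambda\beta_i$. Indeed, both hold at $i=0$, and with $m=m_i$,
$$\|v_{i+1}\|^2=\frac{\gamma^2}{4m}+\frac{\gamma^2}{4m(m-1)}=\frac{\gamma^2}{4(m-1)},$$
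$$\langle v_{i+1},u_{i+1}\rangle=\beta_i\left(2\lambda-\frac{\gamma^2}{4m}+\frac{\gamma^2(m-2)}{2m(m-1)}\right)=2\lambda\beta_i(1+\eta_i).$$

Let $r(i,j):=\langle\Delta_i,u_j\rangle$. For $j\le i$, the vectors $v_i-v_j$ and $\xi_i$ are orthogonal to $u_j$. Hence
$$r(i,j)=2\lambda\beta_i\beta_j\qquad(j\le i).\tag{5}$$
For the other indices, we claim that
$$-(2\lambda-2)\beta_i^2+\frac{4\beta_i^2}{m_i}\le r(i,j)\le2\lambda\beta_i\beta_j\qquad(j>i).\tag{6}$$
To prove this, again write $m=m_i$ and compute
$$\frac{\|\Delta_i\|^2}{\gamma^2\beta_i^2}=\frac1{4m}+\frac{(m-2)^2}{m(m-1)}=1-\frac{11}{4m}+\frac1{m(m-1)}\in\Big[\frac12,\ 1-\frac2m\Big].$$
Thus $r(i,i+1)=2\lambda\beta_i^2-\|\Delta_i\|^2$ satisfies the lower bound in (6) and is at most $\lambda\beta_i^2$. For $l>i$, (5) gives
$$\langle\Delta_l,\Delta_i\rangle=r(l,i)-r(l,i+1)=-2\lambda\eta_i\beta_i\beta_l .$$
Therefore
$$r(i,j)=r(i,i+1)+2\lambda\eta_i\beta_i\sum_{i<l<j}\beta_l .$$
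The last term lies in $[0,\lambda\beta_i\beta_j]$, because $j-i\le m_i$ and $\eta_i\le1/(2m_i)$. This proves (6).

In particular,
$$|r(i,j)|\le2\lambda\beta_i\beta_j\quad\text{for all }i,j.\tag{7}$$
Also $\|u_i\|^2-\|u_{i+1}\|^2=r(i,i)+r(i,i+1)\ge0$, so
$$\|u_i\|^2\le\|u_0\|^2\le8\lambda m_0.\tag{8}$$

**Step 2: averaging the path.** For $-1\le t\le k+1$, let $I_t:=\{t+1,\dots,t+L\}$ and
$$x_t:=\frac1L\sum_{i\in I_t}u_i,\qquad B_t:=\frac1L\sum_{i\in I_t}\beta_i .$$
Averaging (7) gives
$$|\langle x_t-x_{t+1},x_{t'}\rangle|\le2\lambda B_tB_{t'}\qquad(0\le t,t'\le k).\tag{9}$$
For $0\le t\le k$, we will show that
$$d_t^2:=\langle x_{t-1}-x_{t+1},x_t\rangle>2B_t^2,\tag{10}$$
$$b_t^2:=\langle x_{t-1}-x_t,x_t\rangle\ge\frac{d_t^2}2\Big(1-\frac1{2K^2}\Big).\tag{11}$$
These inequalities allow us to take $d_t,b_t>0$. Step 3 confirms that $d_t$ is the step length.

Put $Q(i,j):=r(i-1,j)+r(i,j)$, so that $d_t^2=L^{-2}\sum_{i,j\in I_t}Q(i,j)$. By (5) and (6),
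$$Q(i,i)>-(2\lambda-2)\beta_i^2+2\lambda\beta_i^2=2\beta_i^2 .$$
For $j<i$ in $I_t$, the same relations give
$$\begin{aligned}
Q(i,j)+Q(j,i)&\ge2\lambda(\beta_{i-1}+\beta_i)\beta_j-(4\lambda-4)\beta_j^2+\frac{4\beta_j^2}{m_j}\\
&\ge2(\beta_{i-1}+\beta_i)\beta_j+\frac{4\beta_j^2}{m_j}\\
&=4\beta_i\beta_j-2\beta_j(\beta_i-\beta_{i-1})+\frac{4\beta_j^2}{m_j}.
\end{aligned}$$
The second line uses $\lambda\ge1$ and $\beta_{i-1}+\beta_i\ge2\beta_j$. By (4) and $m_j\le m_{i-1}+L\le\frac32m_{i-1}$,
$$\beta_i-\beta_{i-1}\le\frac{\beta_{i-1}}{2m_{i-1}}\le\frac{\beta_j}{m_j}.$$
Hence $Q(i,j)+Q(j,i)\ge4\beta_i\beta_j$. Summing over the window proves (10).

Next,
$$2b_t^2-d_t^2=\langle x_{t-1}-2x_t+x_{t+1},x_t\rangle=\frac1L\langle\Delta_t-\Delta_{t+L},x_t\rangle .$$
By (7), (4) and (10), the absolute value of this quantity is at most
$$\frac{2\lambda(\beta_t+\beta_{t+L})B_t}{L}\le\frac{6\lambda B_t^2}{L}\le\frac{3\lambda d_t^2}{L}\le\frac{d_t^2}{2\lambda^2}\le\frac{d_t^2}{2K^2}.$$
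This proves (11).

**Step 3: the trajectory.** Define
$$e_t:=x_t+b_t\zeta_t\quad(0\le t\le k),\qquad s_t:=e_t-e_{t+1}\quad(0\le t<k).$$
The definitions of $b_t$ and $d_t$ give
$$\langle s_t,e_{t+1}\rangle=\langle x_t-x_{t+1},x_{t+1}\rangle-b_{t+1}^2=0,$$
$$\|s_t\|^2=\langle s_t,e_t\rangle=\langle x_t-x_{t+1},x_t\rangle+b_t^2=d_t^2 .$$
So $g_t:=s_t/d_t$ is a unit vector with $\langle g_t,e_t\rangle=d_t$. If $t'\notin\{t,t+1\}$, then $\langle s_t,e_{t'}\rangle=\langle x_t-x_{t+1},x_{t'}\rangle$. Together with (9) and (10), this yields
$$|\langle g_t,e_{t'}\rangle|<\lambda d_{t'}\qquad\text{for all }t'\ne t.\tag{12}$$

**Step 4: the tasks.** Let $\mu:=(\kappa-\kappa^{-1})/2$, so that $K^2=1+\mu^2$. By (11),
$$\frac{\mu^2d_t^2}{b_t^2}\le\frac{(2K^2-2)\,2K^2}{2K^2-1}\le2K^2-1=1+2\mu^2 .$$
For $0\le t<k$, we can therefore define
$$p_t:=\frac{\mu d_t}{b_t}\,\zeta_t+\sqrt{1+2\mu^2-\frac{\mu^2d_t^2}{b_t^2}}\;\chi_t .$$
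This vector satisfies
$$\|p_t\|^2=1+2\mu^2,\qquad\langle p_t,g_t\rangle=\mu,\qquad\langle p_t,e_t\rangle=\mu d_t,\qquad\langle p_t,e_{t'}\rangle=0\quad(t'\neq t).$$

Index the tasks by $t=0,\dots,k-1$. Let $X_t$ have the two rows $g_t^\top/\sqrt{K\kappa}$ and $p_t^\top/\sqrt{K\kappa}$. When $t\le k-2$, add the third row $\zeta_k^\top$, which is orthogonal to the first two. The Gram matrix of $g_t,p_t$ has trace $2K^2$ and determinant $K^2$, so its eigenvalues are $K\kappa$ and $K/\kappa$. The nonzero singular values of $X_t$ thus lie in $\{1/\kappa,1\}$.

Set $y_t:=-X_te_0$ and $w_t:=e_t-e_0$. Then $w_0=0$, the point $-e_0$ solves every task, and $F_t(w_{t'})=\|X_te_{t'}\|^2$. Here errors are measured from the solution $-e_0$, which need not be the closest one, so $R\le\|e_0\|$.

The row space of $X_t$ contains $s_t$ and is orthogonal to $e_{t+1}$. Training on task $t$ therefore maps $w_t$ to $w_{t+1}$. At a time $t'\le k-1$, the row $\zeta_k$ contributes to no loss. Hence
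$$F_{t'}(w_{t'})=\frac{(1+\mu^2)d_{t'}^2}{K\kappa}=\frac{K^2d_{t'}^2}{K\kappa},$$
while (12) gives, for every $t\ne t'$,
$$F_t(w_{t'})<\frac{\lambda^2d_{t'}^2}{K\kappa}=\frac{F_{t'}(w_{t'})}{\rho}.$$
The ordering $0,1,\dots,k-1$ is thus $\rho$-greedy, with a unique maximizer at each step when $\rho=1$.

**Step 5: the final loss.** At time $k$, each of the first $k-1$ tasks has loss at least $\langle\zeta_k,e_k\rangle^2=b_k^2$. By (10) and (11), $b_k^2\ge d_k^2/4\ge\beta_k^2/2$. Since $k\ge2$,
$$F(w_k)\ge b_k^2/2\ge\beta_k^2/4 .$$
By (8),
$$R^2\le\|e_0\|^2=\|x_0\|^2+b_0^2=\langle x_{-1},x_0\rangle\le8\lambda m_0 .$$

It remains to estimate $\beta_k$. We have
$$\log(1+\eta_i)\ge\eta_i-\eta_i^2\ge\frac\nu{m_i}-\frac{5}{4m_i(m_i-1)}.$$
For $i<k$, the $m_i$ are distinct integers larger than $12$, so the error terms sum to at most $5/48$. Also $\sum_{i<k}1/m_i\ge\log\big(m_0/(m_k+1)\big)$. Since $m_k+1=3L+2\le4L$ and $e^{-5/24}>4/5$,
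$$\beta_k^2\ge\frac45\Big(\frac{m_0}{4L}\Big)^{1-\theta}.$$
As $m_0=k+3L+1\le4Lk$, this gives $\beta_k^2/m_0\ge k^{-\theta}/(5L)$. Finally, $L\le7\lambda^3$, so
$$\frac{F(w_k)}{R^2}\ge\frac{k^{-\theta}}{160\lambda L}\ge\frac{k^{-\theta}}{1120\lambda^4}=\frac{\theta^4}{70}\,k^{-\theta}.$$
Each task was visited once, so the forgetting equals $F(w_k)$. ∎

**Proof (Corollary 4).** The average loss and the forgetting are both at most $F_{\max}$. The lower bounds thus follow from Theorem 3(b). For the upper bounds, take $\sigma=1/\kappa$ in Theorem 3(a). Since $\kappa/\sqrt\rho\le1/\theta$,
$$3(\kappa^2/\rho)^\theta\le3\,\theta^{-2\theta}\le3e^{2/e}<7.\qquad∎$$

**Proof (Corollary 6).** Apply Theorem 3(a) to the tasks $(P_i,P_iw^\star)$, and use $\|X_ie_k\|\le\|P_ie_k\|$. This gives the upper bound.

For $\kappa=\rho=1$, the tasks constructed above have orthonormal rows. MD and MR coincide on them, and $\theta^4/70=1/1120$. For single equations, use instead the $2k$ rows consisting of $g_0,\dots,g_{k-1}$ and $k$ copies of $\zeta_k$. By (12), MD again follows $e_0,\dots,e_k$. The average loss at time $k$ is at least $b_k^2/2$, so Step 5 applies unchanged. ∎

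## Appendix C. Proof of the Sampling Theorem

**Proof (Lemma 8).** Since $w^\star$ is the solution closest to $w_0$, every error lies in the sum of the row spaces. We work in that subspace. There $M:=\sum_i\alpha_iP_i$ is positive definite, and $A:=I-M$ has its spectrum in $[0,1)$.

We split the second moment $\Sigma_k:=\mathbb E[e_ke_k^\top]$ into mean dynamics and fluctuations, as is customary for least-squares SGD [Berthier et al., 2020; Varre et al., 2021]:
$$\Sigma_{k+1}=A\Sigma_kA+\mathcal J(\Sigma_k),\qquad\mathcal J(Y):=\sum_i\alpha_i(P_i-M)Y(P_i-M).$$
Because $P_i^2=P_i$, we have $\operatorname{tr}\mathcal J(Y)=\operatorname{tr}\big(A(I-A)Y\big)$.

Let $H_0:=I$ and $H_l:=(l+1)A^l-lA^{l-1}$ for $l\ge1$. Define
$$\mathcal G(Y):=\sum_{l\ge0}A^lYA^l,\qquad\mathcal H(Y):=\sum_{l\ge0}H_lYH_l .$$
The linear maps $\mathcal J,\mathcal G,\mathcal H$ preserve the semidefinite order. Since $\sum_{l\le k}H_l=(k+1)A^k$, Cauchy–Schwarz gives, for $Y\succeq0$ and every vector $z$,
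$$(k+1)^2\|Y^{1/2}A^kz\|^2\le(k+1)\sum_{l\le k}\|Y^{1/2}H_lz\|^2 .$$
Consequently,
$$(k+1)A^kYA^k\preceq\mathcal H(Y)\qquad\text{for all }k\ge0.\tag{13}$$

On an eigenvector of $A$ with eigenvalue $x$, the matrices $\sum_lA^{2l}$ and $\sum_lH_l^2$ have the eigenvalues
$$\frac1{1-x^2}\qquad\text{and}\qquad\frac{2(1+x^2)-4x}{(1-x^2)^3}=\frac2{(1-x)(1+x)^3}.$$
Multiply these by $1-x$ or by $x(1-x)$, and maximize over $[0,1]$. For $Y\succeq0$, this gives
$$\begin{aligned}
\operatorname{tr}\big(M\mathcal G(Y)\big)&\le\operatorname{tr}Y, &\qquad\operatorname{tr}\mathcal J\mathcal G(Y)&\le\tfrac12\operatorname{tr}Y,\\
\operatorname{tr}\big(M\mathcal H(Y)\big)&\le2\operatorname{tr}Y, &\qquad\operatorname{tr}\mathcal J\mathcal H(Y)&\le\tfrac8{27}\operatorname{tr}Y.
\end{aligned}\tag{14}$$
Hence $\mathcal R:=\sum_{j\ge0}(\mathcal J\mathcal G)^j$ converges, and $\operatorname{tr}\mathcal R(Y)\le2\operatorname{tr}Y$. Set
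$$Z:=\mathcal R(\Sigma_0),\qquad S:=\mathcal H(Z)+\mathcal G\mathcal R\mathcal J\mathcal H(Z).$$
The identity $\mathcal R=\mathrm{id}+\mathcal J\mathcal G\mathcal R$ shows that $\mathcal J(S)=\mathcal R\mathcal J\mathcal H(Z)$, and that
$$Z=\Sigma_0+\mathcal J\mathcal G(Z),\qquad S=\mathcal H(Z)+\mathcal G\mathcal J(S).\tag{15}$$
By (14),
$$\operatorname{tr}(MS)\le\Big(2+\frac{16}{27}\Big)\operatorname{tr}Z\le\frac{140}{27}R^2 .$$
All these series converge uniformly on compact subsets of the open simplex, so $S=S(\alpha)$ is continuous.

It remains to prove that $(k+1)\Sigma_k\preceq S$. Put $Y_0:=\Sigma_0$ and $Y_l:=\mathcal J(\Sigma_{l-1})$ for $l\ge1$. Unrolling the recursion gives
$$\Sigma_k=\sum_{l=0}^kA^{k-l}Y_lA^{k-l}.$$
The partial sums $Z_k:=\sum_{l\le k}Y_l$ satisfy
$$Z_{k+1}=\Sigma_0+\mathcal J\Big(\sum_{l\le k}\Sigma_l\Big)\preceq\Sigma_0+\mathcal J\mathcal G(Z_k).$$
By (15) and induction, $Z_k\preceq Z$ for all $k$.

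Now write $k+1=(k-l+1)+l$ in the $l$-th term of $\Sigma_k$:
$$(k+1)\Sigma_k=\sum_{l=0}^k(k-l+1)A^{k-l}Y_lA^{k-l}+\sum_{l=1}^kA^{k-l}\mathcal J(l\,\Sigma_{l-1})A^{k-l}.$$
By (13), the first sum is at most $\mathcal H(Z_k)\preceq\mathcal H(Z)$. Suppose inductively that $l\,\Sigma_{l-1}\preceq S$ for $1\le l\le k$, which is vacuous for $k=0$. Then the second sum is at most $\mathcal G\mathcal J(S)$. By (15), $(k+1)\Sigma_k\preceq S$. ∎

**Proof (Theorem 9).** Let $\tilde h_j:=\min\{h_j,7\}$, and consider the map
$$\alpha\longmapsto\left(\frac{\exp(\tilde h_j(\alpha)/T)}{\sum_i\exp(\tilde h_i(\alpha)/T)}\right)_j .$$
It is continuous. It sends the compact convex set of probability vectors with all entries at least $e^{-7/T}/N$ into itself. By Brouwer's theorem, it has a fixed point $\alpha$. At this point,
$$\max_j\tilde h_j\le T\log\sum_ie^{\tilde h_i/T}=\sum_i\alpha_i\tilde h_i+T\sum_i\alpha_i\log\frac1{\alpha_i}\le\frac{140}{27}+T\log N<6,$$
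where we used Lemma 8 and $T\log N=\frac12$. The truncation is therefore inactive, and $\alpha$ solves (1).

For any solution of (1), the same computation with $h$ in place of $\tilde h$ gives $\max_jh_j(\alpha)<6$. By Assumption 2 and Lemma 8, for all $j$ and $k$,
$$\mathbb EF_j(w_k)\le\operatorname{tr}(P_j\Sigma_k)\le\frac{h_j(\alpha)R^2}{k+1}\le\frac{6R^2}{k+1}.\qquad∎$$
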